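# Near-Optimal Distributionally Robust Federated Learning with Finite Multi-Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning protects a shared model against errors in both the local distributions and the client mixture. For the penalized Wasserstein formulation, Liu, Li, You and Cherukuri proved that BiDRO-FedAvg reduces the primal–dual gap at the rate $T^{-3/8}$. We obtain the rate $\tilde O(T^{-2})$ and determine the optimal dependence on the amount of data. With $n$ clients, $N$ samples in total, smoothness $L$, diameter $D$ and $\kappa=LD^2/\varepsilon$, an expected gap $\varepsilon$ is reached with
$$\tilde O\big(N+n^{1/3}N^{2/3}\kappa^{1/3}+\sqrt{N\kappa}\big)$$
single-sample oracle calls, grouped into $\tilde O(\sqrt\kappa)$ batches. Lower bounds show that both counts are optimal up to logarithms. The algorithm supports partial participation and sufficiently accurate inexact inner maximization. For $\kappa\ge n^2N$, its number of communication rounds is near-optimal at every participation level and every local computation budget.

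## 1. Introduction

A federated model is trained on small local datasets and may be deployed on an unknown mixture of clients. Liu, Li, You and Cherukuri [1] treat both uncertainties by mixing client-wise Wasserstein ambiguity sets. Penalizing the transport cost leads to a minimax problem, for which their algorithm BiDRO-FedAvg attains the gap $O(T^{-3/8}+\epsilon_{\rm in})$ after $T$ local iterations and about $T^{7/8}$ rounds. Here $\epsilon_{\rm in}$ is the tolerance of the inner maximization.

One line of work uses stochastic approximation. It includes agnostic federated learning [2], distributionally robust federated averaging (DRFA) [3] and stochastic mirror descent [4]. If the clients' distributions can only be sampled, order $n\varepsilon^{-2}$ samples are necessary [5]. However, the objective in [1] is a maximum of $n$ finite sums, of average length $\bar N=N/n$, and this barrier disappears once samples can be revisited.

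A second line exploits finite sums or smoothness. The variance-reduced methods of Carmon and Hausler [6] and Yu et al. [7] have cost proportional to $\varepsilon^{-1}$. Lan and Zhang [8] need only $O(\varepsilon^{-1/2})$ rounds, but read all the data in each one. For one function per client, Carmon et al. [9, 10] identified a term $n\varepsilon^{-1/3}$ in both lower and upper bounds. For one client, the complexity is $\tilde\Theta(N+\sqrt{N/\varepsilon})$ [11, 12]. Recent related work treats nonconvex agnostic federated learning [13] and finite sums with functional constraints [14]. To our knowledge, the optimal complexity with several clients and several samples per client has not been determined.

**Table 1.** Cost of accuracy $\varepsilon$, omitting logarithms and regularity constants. Rounds are for full participation and the method's preferred amount of local work. The first two rows also omit the dependence on $n$. A dash marks a centralized method. The assumptions of [4, 6, 7] are in some respects weaker than ours.

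| Method | Oracle calls | Rounds |
|---|---|---|
| BiDRO-FedAvg [1] | $\varepsilon^{-8/3}$ | $\varepsilon^{-7/3}$ |
| DRFA [3] | $\varepsilon^{-8/3}$ | $\varepsilon^{-2}$ |
| Mirror descent [4] | $n\varepsilon^{-2}$ | – |
| Carmon and Hausler [6] | $N\varepsilon^{-2/3}+N^{3/4}\varepsilon^{-1}$ | – |
| Yu et al. [7] | $N+\sqrt{nN}\,\varepsilon^{-1}$ | – |
| [10] with full local gradients | $N\varepsilon^{-1/3}+\bar N\varepsilon^{-2}$ | – |
| Lan and Zhang [8] | $N\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| **This paper (upper and lower bounds)** | $N+n^{1/3}N^{2/3}\varepsilon^{-1/3}+\sqrt N\,\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

This paper makes three contributions.

1. We design an algorithm that takes long accelerated steps and computes each by sampling inside a trust region for both the model and the mixture weights.
2. We bound its oracle calls and its rounds under partial participation. No bound on client heterogeneity is needed, and the local datasets may have different sizes.
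3. We prove lower bounds for all randomized protocols. They match the oracle count in every regime and the round count in the regimes listed in Corollary 3.

Several ingredients are borrowed. The outer loop is a contracting proximal method [15] with an acceptance test in the spirit of [16]. Restricting subproblems to small balls, which produces the exponent $1/3$, comes from [6, 9, 10]. The inner loop uses control variates [17], nested as in [18], together with Katyusha anchors [11] and a second proximal center as in [19]. The lower bounds adapt the chain constructions of [9, 12, 20]. The main new step is Lemma A.4. It controls sampling errors with a number of samples per client proportional to the squared radius of the trust region, even though the mixture weights depend on those same samples.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\Delta$ for the probability simplex in $\mathbb R^n$, and $\|\cdot\|$ for the Euclidean norm. Inequalities and square roots of vectors are componentwise, and a scalar added to a vector is added to each entry. The symbol $\tilde O$ hides universal constants and powers of $\log(2n\kappa)$.

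## 2. Problem statement

### 2.1 Penalized robust objective

Client $i\in[n]$ holds samples $\widehat\xi_i^1,\dots,\widehat\xi_i^{N_i}\in\Xi$. Set $N=\sum_iN_i$ and $\bar N=N/n$. Given a loss $\ell$, a transport cost $c$ and penalties $\rho_i>0$, define
$$\phi_{ik}(x,\xi)=\ell(x,\xi)-\rho_ic(\widehat\xi_i^k,\xi),\qquad f_{ik}(x)=\max_{\xi\in\Xi}\phi_{ik}(x,\xi),\qquad F_i=\frac1{N_i}\sum_{k=1}^{N_i}f_{ik}.$$
The problem solved in [1] is
$$\min_{x\in\mathcal X}\max_{\alpha\in\Delta}\ \langle\alpha,F(x)\rangle,\qquad F=(F_1,\dots,F_n),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ has diameter $D>0$. By restricting to its affine hull, we assume that $\mathcal X$ has interior points. Let $L>0$ be a common Lipschitz constant of the gradients $\nabla f_{ik}$ on $\mathcal X$. We measure accuracy by
$$\operatorname{Gap}(\hat x,\hat\alpha)=\max_iF_i(\hat x)-\min_{x\in\mathcal X}\langle\hat\alpha,F(x)\rangle .$$
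Its expectation dominates the criterion of [1], which takes expectations before the maximum and the minimum.

### 2.2 Oracle and communication model

An *oracle call* at $(i,k,y)$, with $y\in\mathcal X$, finds $\xi\in\Xi$ within distance $\epsilon_{\rm in}$ of the maximizer of $\phi_{ik}(y,\cdot)$. It returns the affine function
$$m_{ik}^y(x)=\phi_{ik}(y,\xi)+\langle\nabla_x\ell(y,\xi),x-y\rangle .$$
This corresponds to one local iteration in [1]. We take the inner solver to be deterministic. A *pass* calls the oracle on all $N$ samples at one point.

In each *round*, the server opens at most $q$ *sessions*. A session runs on one client, makes at most $\tau$ oracle calls, and reports to the server. As in [1], a client may be selected several times in a round. Thus $S$ rounds correspond to $T=S\tau$ local iterations.

We ask two questions about (1):

1. **Computation:** How many oracle calls are needed for an expected gap $\varepsilon$?
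2. **Communication:** How many rounds are needed for given $q$ and $\tau$?

## 3. Algorithm design

In this section and Appendix A we rescale so that $L=D=1$, and the target is $1/\kappa\le1$. Let $\Lambda_0$ be a sufficiently large universal constant, and set
$$\Lambda=\Lambda_0\log(2n\kappa),\qquad K=\Big\lceil\max\big\{(\kappa/\bar N)^{1/3},(\kappa/N)^{1/2}\big\}\Big\rceil,$$
$$A_l=\frac{\Lambda\kappa l^2}{K^2},\qquad a_l=A_l-A_{l-1},\qquad\omega=\frac{4\Lambda^2\kappa}{K^2},\qquad\delta=2\Lambda\kappa e^{-\Lambda}.$$
Since $K\le2\sqrt\kappa$, we have $\omega\ge1$. For pairs $w=(z,p)$ and $w'=(z',p')$ in $\mathcal X\times\Delta$, define
$$\mathcal D(w,w')=\tfrac12\|z-z'\|^2+\mathrm{KL}(p\|p'),\qquad\mathcal R_{w'}(z,p)=\tfrac12\|z-z'\|^2-\mathrm{KL}(p\|p').$$
Saddle points minimize over the first variable and maximize over the second.

**Long accelerated steps.** Stage $l$ starts from a model $x_{l-1}$ and a center $w^c=(z^c,p^c):=w_{l-1}$. A pass gives the values $\tilde F_i=N_i^{-1}\sum_km_{ik}^{x_{l-1}}(x_{l-1})$. With $\mathsf x_l(z)=(A_{l-1}x_{l-1}+a_lz)/A_l$, put
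$$h_{ik}(z)=A_lf_{ik}(\mathsf x_l(z))-A_{l-1}\tilde F_i,\qquad g_{ik}^y(z)=A_lm_{ik}^{\mathsf x_l(y)}(\mathsf x_l(z))-A_{l-1}\tilde F_i .$$
Let $H_i$ and $G_i^y$ be their averages over $k$. One oracle call gives $g_{ik}^y$, and one pass gives the vector $G^y$ of affine functions. The stage approximates the saddle point $w^*=(z^*,p^*)$ on $\mathcal X\times\Delta$ of
$$\mathcal L(z,p)=\langle p,H(z)\rangle+\mathcal R_{w^c}(z,p).$$

> **Algorithm 1.** Choose $x_0\in\mathcal X$ and set $w_0=(x_0,\mathbf 1/n)$. For $l=1,\dots,K$:
>
> 1. Compute $\tilde F$ and set $r=1/K$.
> 2. Begin a *trial* with parameter $r$. If the parameters of all trials in all stages so far, including this one, sum to more than $9\Lambda$, abort.
> 3. Compute $y=\mathrm{Search}(r)$ and $G^y$. Let $w=(z,p)$ be the saddle point of $\langle p,G^y(z)\rangle+\mathcal R_{w^c}(z,p)$ on $\mathcal X\times\Delta$.
> 4. If $\omega\|z-y\|^2\le1/K$, accept: set $w_l=(z_l,p_l)=w$ and $x_l=\mathsf x_l(z_l)$. Otherwise double $r$ and return to step 2.
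>
> Output $\hat x=x_K$ and $\hat\alpha=A_K^{-1}\sum_la_lp_l$. After an abort, output instead a saddle point of $\sum_i\alpha_iN_i^{-1}\sum_km_{ik}^{x_0}(x)$.

**Sampling inside a trust region.** The search works on the convex sets
$$\mathcal Z=\{z\in\mathcal X:\|z-z^c\|^2\le r\},\qquad\mathcal P=\{p\in\Delta:\|\sqrt p-\sqrt{p^c}\|^2\le r\}.$$
Every $p\in\mathcal P$ satisfies $p_i\le2(p_i^c+r)$. We therefore sample clients from $\pi_i=(p_i^c+r)/\nu$, where $\nu=1+nr$.

The routine $\mathrm{Est}(y,y',\gamma,\theta)$ draws $I=\lceil2^{18}\Lambda\omega\nu\gamma\theta\rceil$ independent pairs $(i_a,k_a)$, with $i_a\sim\pi$ and $k_a$ uniform on $[N_{i_a}]$. For any array $\chi_{ik}$, write
$$\bar\chi_i=\frac1{N_i}\sum_k\chi_{ik},\qquad\hat\chi_i=\frac1{I\pi_i}\sum_{a:\,i_a=i}\chi_{ik_a}.$$
The routine returns the vector of affine functions
$$E=\gamma\hat e-\lambda\hat s,\quad\text{where}\quad e_{ik}=g_{ik}^y-g_{ik}^{y'},\quad s_{ik}=\frac{\|\nabla e_{ik}\|^2}\omega+\delta,\quad\lambda=\frac\gamma{16\theta}.\tag{2}$$
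Thus $E$ estimates $\gamma(G^y-G^{y'})$, less a variance penalty.

**Nested variance reduction.** Set
$$J=\big\lceil\sqrt{\omega\nu/n}\,\big\rceil,\qquad M=\big\lceil16\sqrt\omega/J\big\rceil,\qquad B_j=16j^2/J^2,\qquad C_t=t^2/M^2,$$
and let $b_j=B_j-B_{j-1}$, $c_t=C_t-C_{t-1}$ and $\gamma_{jt}=b_jc_t$.

> **Algorithm 2: $\mathrm{Search}(r)$.** Let $\tilde z$ be the first component of the saddle point of $\langle p,G^{z^c}(z)\rangle+\mathcal R_{w^c}(z,p)$ on $\mathcal Z\times\mathcal P$. Repeat the following *epoch* $\lceil4\Lambda\rceil$ times, then return $\tilde z$.
>
> 1. Compute $G^{\tilde z}$. Let $\tilde p$ maximize $\langle p,G^{\tilde z}(\tilde z)\rangle-\mathrm{KL}(p\|p^c)$ on $\mathcal P$. Set $v_0=\tilde z$ and $w_{1,0}=\bar w_0=\tilde w:=(\tilde z,\tilde p)$.
> 2. For $j=1,\dots,J$:
>    - Compute $E_j=\mathrm{Est}(v_{j-1},\tilde z,b_j,1)$.
>    - For $t=1,\dots,M$, write $w_{jt}=(u_{jt},\alpha_{jt})$ and define
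>    $$V_{jt}(u)=\frac{B_{j-1}}{B_j}v_{j-1}+\frac{b_j}{2B_j}\Big(\tilde z+\frac{\sum_{t'<t}c_{t'}u_{jt'}+c_tu}{C_t}\Big),$$
>    where the sum starts at $t'=1$. Set $y_{jt}=V_{jt}(u_{j,t-1})$ and compute $E_{jt}=\mathrm{Est}(y_{jt},v_{j-1},\gamma_{jt},b_j/B_j)$. Let $w_{jt}$ be the saddle point on $\mathcal Z\times\mathcal P$ of
>    $$\big\langle\alpha,(\gamma_{jt}G^{\tilde z}+c_tE_j+E_{jt})(u)\big\rangle+\big(\gamma_{jt}\mathcal R_{w^c}+\mathcal R_{w_{j,t-1}}+c_t\mathcal R_{\bar w_{j-1}}\big)(u,\alpha),\tag{3}$$
>    and set $v_{jt}=V_{jt}(u_{jt})$.
>    - Set $v_j=v_{jM}$, $\bar w_j=\sum_tc_tw_{jt}$ and $w_{j+1,0}=w_{jM}$.
> 3. Replace $\tilde z$ by $v_J$.

All saddle problems solved in the two algorithms are explicit. The server solves them without contacting the clients. Each session returns one affine function, that is, $d+1$ numbers.

## 4. Convergence analysis

**Assumption 1.**

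(i) The sets $\mathcal X$ and $\Xi$ are nonempty, convex and compact.

(ii) The functions $\ell$ and $c$ are continuous, and $\ell$ is convex and differentiable in $x$.

(iii) For $x\in\mathcal X$, the function $\phi_{ik}(x,\cdot)$ is strictly concave and $L^\phi$-Lipschitz, and $\nabla_x\ell(x,\cdot)$ is $L^g$-Lipschitz.

(iv) Each $\nabla f_{ik}$ is $L$-Lipschitz on $\mathcal X$.

These conditions follow from those of the convergence theorem in [1]. There each $F_i$ is $L_x^G$-smooth, which gives (iv) with $L=L_x^G\max_iN_i$, because the mollified Hessians of the $f_{ik}$ are positive semidefinite. Under the usual sufficient condition for smoothness, namely a smooth loss and a strongly concave inner problem [21], $L$ does not depend on the sample sizes.

For a target $\varepsilon\le LD^2$, let $\kappa=LD^2/\varepsilon$ and define
$$Q=N+n\bar N^{2/3}\kappa^{1/3}+\sqrt{N\kappa},\qquad Q_{\rm c}=n\bar N^{1/6}\kappa^{1/3}+\sqrt{n\kappa}.$$

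**Theorem 1 (Convergence of Algorithm 1).** *Let Assumption 1 hold, and suppose that*
$$\bar\epsilon:=(L^\phi+DL^g)\,\epsilon_{\rm in}\le LD^2(2n\kappa)^{-\Lambda_0}.\tag{4}$$
*Then $\mathbb E\operatorname{Gap}(\hat x,\hat\alpha)\le\varepsilon$. Every run makes $\tilde O(Q)$ oracle calls and, for all $q,\tau\ge1$, can be carried out in*
$$S=\tilde O\Big(\sqrt\kappa+\frac{\min\{Q_{\rm c},\,n\sqrt\kappa\}}q+\frac Q{q\tau}\Big)\tag{5}$$
*rounds.*

*Proof.* See Appendix A.

The lower bound applies to every randomized protocol that accesses the objective only through the oracle. Messages may have any length, and a session may use everything learned in earlier rounds.

**Theorem 2 (Lower Bound).** *There are universal constants $c_0,\kappa_0>0$ with the following property. Let $n\ge2$, let $\bar N,q,\tau$ be positive integers, let $\kappa\ge\kappa_0$, and let $d$ be large enough in terms of these parameters. Suppose that an $S$-round protocol achieves $\mathbb E\operatorname{Gap}\le\varepsilon$ on all instances with $N_i=\bar N$ that satisfy Assumption 1 with constants $L$ and $D$. Then, even when $\epsilon_{\rm in}=0$,*
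$$S\ge c_0\Big(\sqrt\kappa+\frac{n\kappa^{1/3}+\sqrt{n\kappa}}q+\frac Q{q\tau}\Big).\tag{6}$$

*Proof.* See Appendix B.

**Corollary 3 (Optimality).** *In the setting of Theorem 2, the oracle complexity of (1) is $\tilde\Theta(Q)$. The round count (5) is optimal up to logarithms whenever*
$$\tau\le\sqrt{\bar N},\qquad\text{or}\qquad\kappa\ge n^2N,\qquad\text{or}\qquad q\ge n/2 .$$
*In all other cases it is within a factor $\tilde O(\bar N^{1/6})$ of optimal.*

*Proof.* For the first claim take $q=\tau=1$ in (6). The three conditions give $Q_{\rm c}\le Q/\tau$, $Q_{\rm c}\le2\sqrt{n\kappa}$ and $n\sqrt\kappa/q\le2\sqrt\kappa$, respectively. The last claim follows by comparing the middle terms of (5) and (6). ∎

**Remark 1 (Rate in the Number of Iterations).** Let $\tau\le\sqrt{\bar N}$, and suppose that $S$ and $qT/N$ exceed a polylogarithmic threshold. Solving (5) for $\varepsilon$ gives
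$$\mathbb E\operatorname{Gap}=LD^2\cdot\tilde O\Big(\frac{\tau^2}{T^2}+\frac N{(qT)^2}+\frac{nN^2}{(qT)^3}\Big).$$
For a fixed problem this is $\tilde O(T^{-2})$. The accuracy $T^{-3/8}$, for which [1] uses $T^{7/8}$ rounds, is reached in $\tilde O(T^{3/16})$ rounds. Theorem 1 gives nothing for budgets below one pass, where stochastic approximation still applies.

**Remark 2 (Role of the Inner Tolerance).** Condition (4) is stricter than the choice $\epsilon_{\rm in}=O(\varepsilon)$ allowed in [1]. For a smooth, strongly concave inner problem, it costs logarithmically many ascent steps per call.

If only a coarse tolerance is available, one can omit the search and the acceptance test. In normalized units, take $A_l=l^2/4$ and replace $G^y$ by $a_l\bar m^{\mathsf x_l(z_{l-1})}$. Smoothness and convexity give
$$A_lF(x_l)-A_{l-1}F(x_{l-1})\le a_l\big(\bar m^{\mathsf x_l(z_{l-1})}(z_l)+\bar\epsilon\big)+\tfrac12\|z_l-z_{l-1}\|^2 .$$
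Summing Lemma A.2 then yields $\operatorname{Gap}\le(2+4\log n)/K^2+\bar\epsilon$ after any number $K$ of passes. This is essentially the method of [8]. It keeps the exponent $-2$ but loses the optimal dependence on $N$.

## 5. Conclusion

We determined the oracle complexity of the penalized robust federated problem up to logarithms, and attained it with a near-optimal number of rounds in the regimes of Corollary 3. The upper bound uses only convexity and smoothness of the sample objectives, so it also applies to empirical group distributionally robust optimization.

A factor of at most $\bar N^{1/6}$ in the round count remains open when participation is low, sessions are long and the accuracy is moderate. The bounds do not count computation at the server, which solves a convex–concave subproblem at each step. The constants have not been optimized.

## Appendix A. Proof of Theorem 1

We write $\mathrm{negl}$ for any deterministic quantity bounded by $e^{-\Lambda}(2n\kappa\Lambda)^{C}$, where $C$ is universal and independent of $\Lambda_0$. For example, $\delta=\mathrm{negl}$. Taking $\Lambda_0$ large makes each such quantity smaller than any prescribed inverse power of $2n\kappa\Lambda$. The numbers $K,\omega,\nu,J,M,r$ and $1/r$ are all bounded by fixed powers of $2n\kappa\Lambda$.

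We use the Gibbs inequality
$$\langle p,U\rangle\le\mathrm{KL}(p\|p')+\log\sum_ip_i'e^{U_i}.\tag{7}$$
We also use the metric defined by $\operatorname{dist}(w,w')^2=\|z-z'\|^2+\|\sqrt p-\sqrt{p'}\|^2$. Since $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$, it satisfies $\operatorname{dist}^2\le2\mathcal D$.

Call a trial *covering* if $r\ge r^*:=\operatorname{dist}(w^*,w^c)^2$. In a covering trial, $w^*$ belongs to $\mathcal Z\times\mathcal P$ and is the saddle point of $\mathcal L$ there.

### A.1 Auxiliary lemmas

The first lemma gives inexact-oracle inequalities of the type introduced in [22]. It needs smoothness only on $\mathcal X$.

**Lemma A.1 (Oracle Regularity).** *In every stage, for all $i,k$ and $y,z\in\mathcal X$,*
$$0\le h_{ik}(z)-g_{ik}^y(z)\le\tfrac\omega2\|z-y\|^2+\delta,\tag{8}$$
$$\|\nabla g_{ik}^z-\nabla g_{ik}^y\|^2\le2\omega\big(h_{ik}(z)-g_{ik}^y(z)+\delta\big),\tag{9}$$
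$$A_lF(\mathsf x_l(z))-A_{l-1}F(x_{l-1})\le H(z)\le a_lF(z)+\delta.\tag{10}$$

*Proof.* Drop the indices $i,k$. Convexity of $\ell$ gives $m^y(x)\le\phi(x,\xi)\le f(x)$. By Danskin's theorem and (4), $m^y$ differs from the tangent of $f$ at $y$ by at most $e^{-\Lambda}$, both in slope and uniformly on $\mathcal X$. Hence
$$0\le f(x)-m^y(x)\le\tfrac12\|x-y\|^2+e^{-\Lambda}.\tag{11}$$

Let $R=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Suppose first that $f$ is twice continuously differentiable, and put $\psi(t)=\nabla f(y+t(x-y))$. The Hessian has eigenvalues in $[0,1]$, so
$$R=\int_0^1(1-t)\langle\psi'(t),x-y\rangle\,dt\ge\int_0^1(1-t)\|\psi'(t)\|^2dt .$$
Apply Cauchy–Schwarz on $[0,1-e^{-\Lambda}]$ and use $\|\psi'\|\le1$ on the remaining interval. This gives
$$\|\nabla f(x)-\nabla f(y)\|\le\sqrt{\Lambda R}+e^{-\Lambda}.$$
For general $f$, the same inequality follows at interior points by mollification and at boundary points by continuity. Consequently
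$$\|\nabla m^x-\nabla m^y\|^2\le2\Lambda R+18e^{-2\Lambda}\le2\Lambda\big(f(x)-m^y(x)+2e^{-\Lambda}\big).$$

Now substitute $\mathsf x_l(z)$ and $\mathsf x_l(y)$ for $x$ and $y$. Since $\Lambda a_l^2/A_l\le\omega$ and $2A_le^{-\Lambda}\le\delta$, we obtain (8) and (9). Finally, (10) follows from convexity and $0\le F(x_{l-1})-\tilde F\le e^{-\Lambda}$. ∎

All mixture vectors computed in the stages have positive entries. Indeed, each feasible set contains the positive vector $p^c$, and entropy has infinite slope at zero. We can therefore use the standard three-point inequality [23] in the following form.

**Lemma A.2 (Three-Point Inequality).** *Let $\Phi$ be convex–concave and $\mu_a>0$. Let $w^+=(u^+,\alpha^+)$, with $\alpha^+>0$, be the saddle point of $\Phi+\sum_a\mu_a\mathcal R_{w^a}$ on a product of convex sets. Then every $w=(u,\alpha)$ in that product satisfies*
$$\Phi(u^+,\alpha)-\Phi(u,\alpha^+)\le\sum_a\mu_a\big[\mathcal D(w,w^a)-\mathcal D(w,w^+)-\mathcal D(w^+,w^a)\big].$$

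*Proof.* Let $\Psi$ be the regularized function and $\mu=\sum_a\mu_a$. Optimality in each variable gives
$$\Psi(u,\alpha^+)\ge\Psi(w^+)+\tfrac\mu2\|u-u^+\|^2,\qquad\Psi(u^+,\alpha)\le\Psi(w^+)-\mu\,\mathrm{KL}(\alpha\|\alpha^+).$$
Subtract and expand. ∎

**Lemma A.3 (Self-Normalized Deviation).** *Let $X_1,\dots,X_I$ be independent square-integrable random vectors. With probability at least $1-4e^{-\Lambda}$,*
$$\Big\|\sum_a(X_a-\mathbb EX_a)\Big\|^2\le40\Lambda\sum_a\big(\|X_a\|^2+\mathbb E\|X_a\|^2\big).$$

*Proof.* We use symmetrization and the following case of [24, Theorem 3.5]: for fixed Euclidean vectors $x_a$ and independent uniform signs $\varsigma_a$,
$$\Pr\Big(\Big\|\sum_a\varsigma_ax_a\Big\|^2>2\Lambda\sum_a\|x_a\|^2\Big)\le2e^{-\Lambda}.$$
Let $(X_a')$ be an independent copy of $(X_a)$. The differences $X_a-X_a'$ are independent and symmetric. Thus, with probability at least $1-2e^{-\Lambda}$,
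$$\Big\|\sum_a(X_a-X_a')\Big\|^2\le4\Lambda\sum_a\big(\|X_a\|^2+\|X_a'\|^2\big).$$
Put $\sigma^2=\sum_a\mathbb E\|X_a\|^2$. By Markov's inequality, with probability at least $1/2$ both $\|\sum_a(X_a'-\mathbb EX_a)\|^2$ and $\sum_a\|X_a'\|^2$ are at most $4\sigma^2$. These two events together imply the claimed inequality. The second event is independent of $(X_a)$, so the claim fails with probability at most $4e^{-\Lambda}$. ∎

For a call of Est, define its error as $\mathcal E=E-\gamma\bar e$, in the notation of (2). The next bound holds simultaneously for all $w^+$ and $p$, so these may depend on present and future samples.

**Lemma A.4 (Error of One Estimate).** *Consider a call of Est in a covering trial, and condition on the past. Let $w^-=(u^-,\alpha^-)\in\mathcal Z\times\mathcal P$ be known before the call. There are $U\in\mathbb R^n$ and $Y\in\mathbb R$, determined by the draws of this call, with $\mathbb Ee^{U_i}\le1$ for all $i$ and $\mathbb EY\le\mathrm{negl}$, such that*
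$$\langle\alpha^+,\mathcal E(z^*)\rangle-\langle p,\mathcal E(u^+)\rangle-\mathcal D(w^+,w^-)\le\langle p,2\lambda\bar s+U\rangle+Y-\tfrac14\|u^+-u^-\|^2$$
*for all $w^+=(u^+,\alpha^+)\in\mathcal Z\times\mathcal P$ and all $p\in\mathcal P$ with $p\ge p^*/4$.*

*Proof.* Let $\varrho=2\sqrt r$, which bounds the diameter of $\mathcal Z$. By the definition of $V_{jt}$, every call has
$$y,y'\in\mathcal Z,\qquad\|y-y'\|\le\theta\varrho,\qquad1/J\le\theta\le1,\qquad\gamma\le16 .$$
Since $\delta=\mathrm{negl}$, we may assume $5\delta\le\omega\theta^2\varrho^2$.

*Step 1: exponential moments.* By (8) and (9),
$$s_{ik}\le\omega\theta^2\varrho^2+5\delta\le2\omega\theta^2\varrho^2.\tag{12}$$
By (8), $e_{ik}(y)\ge-\delta$ and $e_{ik}(y')\le\delta$. Hence, for $u\in\mathcal Z$,
$$|e_{ik}(u)|\le\varrho\|\nabla e_{ik}\|+\delta\le\varrho\sqrt{2\omega s_{ik}}.$$
Fix $u\in\mathcal Z$ and an array with $|\chi_{ik}|\le\gamma|e_{ik}(u)|+\frac54\lambda s_{ik}$. By (12), $\lambda s_{ik}\le\frac1{16}\gamma\varrho\sqrt{2\omega s_{ik}}$, so $\chi_{ik}^2\le3\gamma^2\varrho^2\omega s_{ik}$. The sample size satisfies
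$$I\pi_i\ge2^{18}\Lambda\omega\gamma\theta(p_i^c+r)\ge2^{16}\omega\gamma\theta\varrho^2 .\tag{13}$$
It follows that $|\chi_{ik}|\le I\pi_i$ and $\chi_{ik}^2/(I\pi_i)\le\lambda s_{ik}/2$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each of the $I$ draws gives
$$\mathbb E\exp\big(\hat\chi_i-\bar\chi_i-\tfrac\lambda2\bar s_i\big)\le1.\tag{14}$$

First take $\chi=\gamma e(z^*)-\lambda s$. Then (14) implies $\mathbb Ee^{\mathcal E_i(z^*)}\le1$. By Jensen's inequality, $Y_1:=\log\sum_i\alpha_i^-e^{\mathcal E_i(z^*)}$ has $\mathbb EY_1\le0$. By (7),
$$\langle\alpha^+,\mathcal E(z^*)\rangle\le\mathrm{KL}(\alpha^+\|\alpha^-)+Y_1.\tag{15}$$
Next take $\chi=-\gamma e(u^-)+\frac54\lambda s$, and let $U_i$ be the exponent in (14). Then $\mathbb Ee^{U_i}\le1$ and
$$U+2\lambda\bar s=-\mathcal E(u^-)+\tfrac\lambda4(\hat s+\bar s).\tag{16}$$

*Step 2: slopes.* Put $\beta_i=\nabla(\hat e_i-\bar e_i)$ and $\Sigma_i=40\Lambda\omega(\hat s_i+\bar s_i)/(I\pi_i)$. Apply Lemma A.3 to the vectors $\mathbf 1\{i_a=i\}\nabla e_{i_ak_a}/(I\pi_i)$ for each $i$, and once more to the vectors $p^*_{i_a}\nabla e_{i_ak_a}/(I\pi_{i_a})$. Outside an event $\mathcal B$ of probability at most $4(n+1)e^{-\Lambda}$,
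$$\|\beta_i\|^2\le\Sigma_i\ \text{ for all }i,\qquad\Big\|\sum_ip_i^*\beta_i\Big\|^2\le\sum_i(p_i^*)^2\Sigma_i .$$
Write $p=p^*+(p-p^*)$ and use Cauchy–Schwarz. Outside $\mathcal B$,
$$\begin{aligned}\Big\|\sum_ip_i\beta_i\Big\|^2&\le2\sum_i(p_i^*)^2\Sigma_i+2\|\sqrt p-\sqrt{p^*}\|^2\sum_i\big(\sqrt{p_i}+\sqrt{p_i^*}\big)^2\Sigma_i\\&\le88\sum_ip_i(p_i^c+r)\Sigma_i .\end{aligned}$$
The second line uses $p_i^*\le4p_i$, $p_i^*\le2(p_i^c+r)$ and $\|\sqrt p-\sqrt{p^*}\|^2\le4r$.

On $\mathcal B$, the bound $p_i/\pi_i\le2\nu$ and (12) still give $\|\sum_ip_i\beta_i\|^2\le18\nu^2\omega^2\varrho^2$. Set $Y_2=18\gamma^2\nu^2\omega^2\varrho^2\mathbf 1_{\mathcal B}$, so that $\mathbb EY_2\le\mathrm{negl}$. Using (13) and $88\cdot40/2^{18}\le1/64$, we obtain in both cases
$$\gamma^2\Big\|\sum_ip_i\beta_i\Big\|^2\le\tfrac\lambda4\langle p,\hat s+\bar s\rangle+Y_2.\tag{17}$$

*Step 3: combination.* The affine function $\mathcal E_i$ has slope $\gamma\beta_i$. Young's inequality, (17) and (16) give
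$$\begin{aligned}-\langle p,\mathcal E(u^+)\rangle&\le-\langle p,\mathcal E(u^-)\rangle+\gamma^2\Big\|\sum_ip_i\beta_i\Big\|^2+\tfrac14\|u^+-u^-\|^2\\&\le\langle p,U+2\lambda\bar s\rangle+Y_2+\tfrac14\|u^+-u^-\|^2 .\end{aligned}$$
Add (15), subtract $\mathcal D(w^+,w^-)$, and set $Y=Y_1+Y_2$. ∎

For a covering trial, let $P(z)=\max_{p\in\mathcal P}\mathcal L(z,p)$ and $P^*=\mathcal L(w^*)$. Strong convexity gives
$$P(z)-P^*\ge\mathcal L(z,p^*)-P^*\ge\tfrac12\|z-z^*\|^2\qquad(z\in\mathcal Z).\tag{18}$$

**Lemma A.5 (One-Epoch Contraction).** *In a covering trial, conditionally on the start of an epoch,*
$$\mathbb E[P(v_J)-P^*]\le\tfrac34\big(P(\tilde z)-P^*\big)+\mathrm{negl}.$$
*Consequently, the output $y$ of Search satisfies $\mathbb E\|y-z^*\|^2\le\mathrm{negl}$.*

*Proof.* Below, $\sum_{\rm est}$ runs over all calls of Est in the epoch, each with its own $\lambda$, $\bar s$ and $\mathcal E$.

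*Step 1: the averaging scheme.* Let $\sigma_i^2(y,y')=N_i^{-1}\sum_k\|\nabla g_{ik}^y-\nabla g_{ik}^{y'}\|^2$. Each $\sigma_i$ obeys the triangle inequality, and (9) gives
$$G^y(z)\le H(z)-\frac{\sigma^2(y,z)}{2\omega}+\delta.\tag{19}$$
The definition of $V_{jt}$ yields
$$2B_jC_tv_{jt}=2B_jC_{t-1}v_{j,t-1}+c_t\big(2B_{j-1}v_{j-1}+b_j\tilde z+b_ju_{jt}\big),\tag{20}$$
where the first term is absent for $t=1$. Since $b_j^2/B_j\le64/J^2$, $c_t^2/C_t\le4/M^2$ and $JM\ge16\sqrt\omega$, it also yields
$$\omega B_jC_t\|v_{jt}-y_{jt}\|^2=\frac{\omega b_j^2c_t^2}{4B_jC_t}\|u_{jt}-u_{j,t-1}\|^2\le\tfrac14\|u_{jt}-u_{j,t-1}\|^2 .$$
Bound $H(v_{jt})$ in terms of $G^{y_{jt}}(v_{jt})$ using (8), and expand this affine function using (20). Apply $G^{y_{jt}}\le H$ at $v_{j,t-1}$, and apply (19) at $v_{j-1}$ and $\tilde z$. The result is
$$\begin{aligned}2B_jC_tH(v_{jt})\le{}&2B_jC_{t-1}H(v_{j,t-1})+c_t\big[2B_{j-1}H(v_{j-1})+b_jH(\tilde z)+b_jG^{y_{jt}}(u_{jt})\big]\\&-\frac{c_t}{2\omega}\big[2B_{j-1}\sigma^2(y_{jt},v_{j-1})+b_j\sigma^2(y_{jt},\tilde z)\big]+\tfrac14\|u_{jt}-u_{j,t-1}\|^2+\mathrm{negl}.\end{aligned}$$
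The second bracket is at least
$$\tfrac14\big[B_j\sigma^2(y_{jt},v_{j-1})+b_j\sigma^2(v_{j-1},\tilde z)\big].$$
For $j=1$ this holds because $v_0=\tilde z$ and $b_1=B_1$. For $j\ge2$ it follows from $2B_{j-1}\ge B_j/4+b_j/3$, the inequality $x^2/3+x'^2\ge(x+x')^2/4$, and the triangle inequality.

The call producing $E_{jt}$ has $\lambda=c_tB_j/16$, and the call producing $E_j$ has $\lambda=b_j/16$. In both, $\bar s=\sigma^2(y,y')/\omega+\delta$. Summing over $t$ and then over $j$ therefore gives
$$32H(v_J)\le16H(\tilde z)+\sum_{j,t}\Big[\gamma_{jt}G^{y_{jt}}(u_{jt})+\tfrac14\|u_{jt}-u_{j,t-1}\|^2\Big]-\sum_{\rm est}2\lambda\bar s+\mathrm{negl}.\tag{21}$$
Likewise, (20) gives $32v_J=16\tilde z+\sum_{j,t}\gamma_{jt}u_{jt}$, with $\sum_{j,t}\gamma_{jt}=16$. By convexity, for every $p$,
$$32\mathcal R_{w^c}(v_J,p)\le16\mathcal R_{w^c}(\tilde z,p)+\sum_{j,t}\gamma_{jt}\mathcal R_{w^c}(u_{jt},p).\tag{22}$$

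*Step 2: the server steps.* The affine model in (3) equals $\gamma_{jt}G^{y_{jt}}+c_t\mathcal E_j+\mathcal E_{jt}$. Apply Lemma A.2 to (3), with $\gamma_{jt}\mathcal R_{w^c}$ included in $\Phi$ and with $w=(z^*,p)$ for any $p\in\mathcal P$. Note that
$$\langle\alpha_{jt},G^{y_{jt}}(z^*)\rangle+\mathcal R_{w^c}(z^*,\alpha_{jt})\le\mathcal L(z^*,\alpha_{jt})\le P^*.$$
The divergences from $w$ to the centers $w_{j,t-1}$ telescope. By joint convexity of $\mathcal D$, the terms for the center $\bar w_{j-1}$ sum over $t$ to at most
$$\mathcal D(w,\bar w_{j-1})-\mathcal D(w,\bar w_j)-\mathcal D(\bar w_j,\bar w_{j-1}).$$
Assign $(w^-,w^+)=(w_{j,t-1},w_{jt})$ to $E_{jt}$ and $(w^-,w^+)=(\bar w_{j-1},\bar w_j)$ to $E_j$. In both cases $w^-$ is known before the call. Since the errors are affine and $\sum_tc_t=1$, summation gives
$$\begin{aligned}\sum_{j,t}\gamma_{jt}\big[\langle p,G^{y_{jt}}(u_{jt})\rangle+\mathcal R_{w^c}(u_{jt},p)\big]\le{}&16P^*+2\mathcal D(w,\tilde w)\\&+\sum_{\rm est}\big[\langle\alpha^+,\mathcal E(z^*)\rangle-\langle p,\mathcal E(u^+)\rangle-\mathcal D(w^+,w^-)\big].\end{aligned}\tag{23}$$

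*Step 3: cancellation.* Let $p\in\mathcal P$ satisfy $p\ge p^*/4$. Take the inner product of (21) with $p$, add (22), and use (23) and Lemma A.4. The terms $2\lambda\bar s$ cancel, and the squared increments are absorbed. We obtain
$$32\mathcal L(v_J,p)\le16\mathcal L(\tilde z,p)+16P^*+\|\tilde z-z^*\|^2+2\mathrm{KL}(p\|\tilde p)+\sum_{\rm est}\big(\langle p,U\rangle+Y\big)+\mathrm{negl}.$$
The optimality of $\tilde p$ and (8) give
$$\mathcal L(\tilde z,p)\le P(\tilde z)-\mathrm{KL}(p\|\tilde p)+\delta .$$
By (7), $\sum_{\rm est}\langle p,U\rangle\le\mathrm{KL}(p\|\tilde p)+W$, where $W=\log\sum_i\tilde p_i\exp(\sum_{\rm est}U_i)$. Successive conditioning and Jensen's inequality show that $\mathbb EW\le0$. The total coefficient of $\mathrm{KL}(p\|\tilde p)$ is $-13$, so this term can be dropped.

These inequalities hold for all admissible $p$ at once. Choose $p=\frac34p'+\frac14p^*$, where $p'$ attains $P(v_J)$. Concavity and (18) give $\mathcal L(v_J,p)\ge\frac34P(v_J)+\frac14P^*$. Using (18) also for $\|\tilde z-z^*\|^2$, we arrive at
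$$24\big(P(v_J)-P^*\big)\le18\big(P(\tilde z)-P^*\big)+W+\sum_{\rm est}Y+\mathrm{negl}.$$
Taking expectations proves the first claim.

By (8), the initial point of Search has $P(\tilde z)-P^*\le\omega/2+\delta$. Since $(3/4)^{4\Lambda}\le e^{-\Lambda}$, the second claim follows from the first and (18). ∎

**Lemma A.6 (Acceptance Test).** *Every accepted trial satisfies $\operatorname{dist}(w,w^*)^2\le1/K$. Conditionally on the past, a covering trial is rejected with probability at most $\mathrm{negl}$.*

*Proof.* Let $G^*$ be the exact tangent of $H$ at $z^*$. By first-order optimality, $w^*$ is also the saddle point of $\langle p,G^*(z)\rangle+\mathcal R_{w^c}(z,p)$ on $\mathcal X\times\Delta$. Apply Lemma A.2 to this problem and to the problem defining $w=(z,p)$, comparing each solution with the other. Add the results. With $\psi=G^*-G^y$, which has $\psi(z^*)\ge0$, we get
$$\operatorname{dist}(w,w^*)^2\le\mathcal D(w,w^*)+\mathcal D(w^*,w)\le\langle p^*,\psi(z)\rangle-\langle p,\psi(z^*)\rangle\le\max_i\psi_i(z).\tag{24}$$
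Since $G^*\le H$, (8) gives $\psi(u)\le\frac\omega2\|u-y\|^2+\delta$ on $\mathcal X$. For an accepted trial, the right side of (24) is thus at most $1/(2K)+\delta\le1/K$.

For the second claim, put $\vartheta=1/(2\omega)$. As $\psi$ is affine and $\psi(z^*)\ge0$,
$$\vartheta\psi(z)\le\psi\big(z^*+\vartheta(z-z^*)\big)\le\omega\|y-z^*\|^2+\omega\vartheta^2\|z-z^*\|^2+\delta .$$
With (24), this gives $\|z-z^*\|^2\le4\omega^2\|y-z^*\|^2+4\omega\delta$. Lemma A.5 now implies $\mathbb E[K\omega\|z-y\|^2]\le\mathrm{negl}$, and Markov's inequality finishes the proof. ∎

### A.2 Completion of the proof

*Accuracy.* Suppose that all $K$ stages end with an accepted trial. For any $w=(u,p)\in\mathcal X\times\Delta$, Lemma A.2, (8), (10) and the acceptance test give
$$\begin{aligned}&\langle p,A_lF(x_l)-A_{l-1}F(x_{l-1})\rangle-a_l\langle p_l,F(u)\rangle\\&\qquad\le\mathcal D(w,w_{l-1})-\mathcal D(w,w_l)-\mathcal D(w_l,w_{l-1})+\frac1{2K}+2\delta .\end{aligned}$$
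Sum over $l$, use $\mathcal D(w,w_0)\le\frac12+\log n$, and maximize over $w$. This yields
$$A_K\operatorname{Gap}(\hat x,\hat\alpha)+\sum_l\mathcal D(w_l,w_{l-1})\le1+\log n+2K\delta\le\frac\Lambda2.\tag{25}$$
Since $A_K=\Lambda\kappa$, the gap is at most $1/(2\kappa)$.

*Probability of an abort.* Consider the run with the abort rule removed. Let $\mathcal G$ be the event that, in every stage, the first covering trial is accepted if it is reached. That trial has $r\le\max\{1/K,2r^*\}\le6$. By Lemma A.6, $\mathcal G$ fails with probability at most $K\cdot\mathrm{negl}\le1/(2\kappa)$.

On $\mathcal G$, Lemma A.6 and the triangle inequality give $r^*\le2/K+4\mathcal D(w_l,w_{l-1})$ in stage $l$. Because $r$ doubles between trials, the parameters used in that stage sum to at most
$$2\max\{1/K,2r^*\}\le8/K+16\mathcal D(w_l,w_{l-1}).$$
The gap is nonnegative, so (25) bounds the total over all stages by $8+8\Lambda\le9\Lambda$. Hence the actual algorithm does not abort on $\mathcal G$. By (11), the output after an abort has gap at most $1$. Therefore $\mathbb E\operatorname{Gap}\le1/\kappa$.

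*Cost.* A *batch* is a pass or a call of Est. Its oracle calls can be made in parallel. Count one *contact* for each distinct client in each batch.

In an epoch, the calls producing the $E_j$ draw $\tilde O(J+\omega\nu)$ pairs in total and make at most $nJ$ contacts. The calls producing the $E_{jt}$ draw $\tilde O(JM+\omega\nu/J)$ pairs, because $\sum_jb_j^2/B_j\le64/J$. Also $JM\le16\sqrt\omega+J=\tilde O(\sqrt\omega)$. A trial therefore uses
$$\tilde O(\sqrt\omega)\text{ batches},\qquad\tilde O(N+\omega\nu)\text{ oracle calls},\qquad\tilde O\big(n+\sqrt{n\omega\nu}\big)\text{ contacts}.$$

The abort rule enforces $\sum r\le9\Lambda$ on every run. Since $r\ge1/K$, there are at most $9\Lambda K$ trials and $\sum\sqrt r\le9\Lambda\sqrt K$. Substituting $\nu=1+nr$, $\omega=\tilde O(\kappa/K^2)$ and the value of $K$ gives the totals
$$\begin{aligned}\text{batches:}\quad&\tilde O(K\sqrt\omega)=\tilde O(\sqrt\kappa),\\\text{oracle calls:}\quad&\tilde O\big(KN+\kappa/K+n\kappa/K^2\big)=\tilde O(Q),\\\text{contacts:}\quad&\tilde O\big(Kn+\sqrt{n\kappa}+n\sqrt{\kappa/K}\big)=\tilde O(Q_{\rm c}).\end{aligned}$$
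The number of contacts is also at most $n$ times the number of batches.

A batch with $n'$ contacts and $Q'$ oracle calls fits into $n'+O(Q'/\tau)$ sessions. If $\tau=1$, the two answers for a sampled pair are sent separately and combined at the server. The batch thus takes $O(1+n'/q+Q'/(q\tau))$ rounds. Summing over batches proves (5). ∎

## Appendix B. Proof of Theorem 2

By scaling, let $\mathcal X$ be the unit ball and $L=1$, so that $\varepsilon=4/\kappa$. It suffices to prove each of the three terms of (6) separately.

### B.1 Hard instances

*Embedding in the Wasserstein model.* Any family of convex $1$-smooth functions $f_{ik}$ arises from an instance of (1). Take $\Xi=[0,1]$, $c(\zeta,\xi)=(\zeta-\xi)^2$, and distinct interior samples $\widehat\xi_i^k$. Choose smooth functions $\chi_{ik}\ge0$ with disjoint supports, each equal to $1$ near its sample. Set
$$\ell(x,\xi)=\sum_{i,k}\chi_{ik}(\xi)f_{ik}(x).$$
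For large $\rho_i$ and all $x\in\mathcal X$, the function $\phi_{ik}(x,\cdot)$ is strictly concave and stationary at $\widehat\xi_i^k$. Its maximum is therefore the prescribed value $f_{ik}(x)$, and Assumption 1 holds.

*The chain.* Fix an integer $J\ge1$, and set $a=J^{-1/2}$ and $b=a/(2J)$. Let $o_1,\dots,o_J$ be uniformly random orthonormal vectors. Put $t_0\equiv a$ and $t_j(x)=\langle o_j,x\rangle$, and define the *links*
$$\psi_j(x)=\tfrac18\big(t_{j-1}(x)-t_j(x)-b\big)_+^2,\qquad j\in[J].$$
Every sum of distinct links is convex and $1$-smooth. We assign links to samples independently of the $o_j$, and let $f_{ik}$ be the sum of the links held by $(i,k)$.

All links vanish at $a\sum_jo_j\in\mathcal X$, so $\operatorname{Gap}(\hat x,\hat\alpha)=\max_iF_i(\hat x)$. If $t_J(x)\le b/2$, then $\sum_j(t_{j-1}(x)-t_j(x)-b)\ge a/4$. Cauchy–Schwarz then gives
$$\sum_j\psi_j(x)\ge\frac1{128J^2}.\tag{26}$$

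*A truncated run.* Give each session a *level*, initially the highest level reached in earlier rounds, or $0$ in the first round. A call made at level $l$ is answered as if only the links $j\le l+1$ existed. If the queried sample holds link $l+1$, the session's level rises to $l+1$. The output is assigned the highest level reached.

**Lemma B.1 (Hidden Links).** *If the truncated run ends below level $J$ with probability at least $1/3$, then for sufficiently large $d$ the true run satisfies*
$$\mathbb E\sum_j\psi_j(\hat x)\ge\frac1{768J^2}.$$

*Proof.* Fix the assignment and the protocol's random seed. In the truncated run, the event that a given call has level $l$ depends only on $o_1,\dots,o_l$. On that event, so does its query point $y$. Given these vectors, each $o_j$ with $j>l$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big(\text{the call has level }l\text{ and }|t_j(y)|\ge b/2\big)\le\frac4{b^2(d-J)}.$$
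The same holds for the output.

For large $d$, a union bound shows that with probability at least $5/6$ none of these events occurs. In that case the links $j\ge l+2$ vanish near every point queried at level $l$, so the true and truncated runs coincide. With probability at least $1/6$, the output also has level below $J$, and (26) applies to it. ∎

### B.2 Completion of the proof

*Oracle calls.* Assign each link to an independent, uniformly chosen sample. Run the sessions one at a time, which can only strengthen the protocol. Before level $l$ is reached, the truncated run is independent of the holder of link $l+1$. At level $l$, an unsuccessful call only excludes one possible holder. Hence the level is left within $N/2$ calls with conditional probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$ fewer than $3J/4$ levels are left this quickly. Reaching level $J$ then takes more than $NJ/8$ calls. So Lemma B.1 applies whenever $q\tau S\le NJ/8$. At most $\min\{n,J\}$ clients hold a link, and $\sum_iF_i=\bar N^{-1}\sum_j\psi_j$. Therefore
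$$\mathbb E\operatorname{Gap}\ge\frac1{768\,\bar N\min\{n,J\}J^2}.$$
If $\kappa\ge\kappa_0\bar N$, this exceeds $\varepsilon$ for some integer $J$ of order $\max\{(\kappa/\bar N)^{1/3},(\kappa/N)^{1/2}\}$. Thus $q\tau S=\Omega(NJ)=\Omega(Q)$.

If $\kappa<\kappa_0\bar N$, then $Q=O(N)$. Give one uniformly chosen sample the function $\bar N(1+\varsigma x_1)$, where $x_1$ is the first coordinate and $\varsigma$ is a uniform sign. Give all other samples the zero function. A protocol with at most $N/2$ calls misses this sample with probability at least $1/2$, and its output is then independent of $\varsigma$. Its expected gap is at least $1/2>\varepsilon$. Again $q\tau S=\Omega(Q)$.

*Sessions.* Fix two disjoint groups of $n_0$ clients. Give link $j$ to all samples of one client, chosen independently and uniformly from the first group for odd $j$ and from the second for even $j$. No client holds consecutive links, so a session raises its level by at most one. Whenever Lemma B.1 applies,
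$$\mathbb E\operatorname{Gap}\ge\frac1{768\min\{2n_0,J\}J^2}.\tag{27}$$
Take $n_0=\lfloor n/2\rfloor$. The preceding counting argument, with sessions in place of calls and $n_0$ in place of $N$, shows that the lemma applies when $qS\le n_0J/8$. The bound (27) exceeds $\varepsilon$ for some $J$ of order $\max\{\kappa^{1/3},(\kappa/n)^{1/2}\}$. Hence $qS=\Omega(n\kappa^{1/3}+\sqrt{n\kappa})$.

*Rounds.* Use the same assignment with $n_0=1$, and keep the sessions of a round parallel. Each round raises the highest level by at most one, so Lemma B.1 applies when $S<J$. The bound (27) exceeds $\varepsilon$ for some $J$ of order $\sqrt\kappa$. Hence $S=\Omega(\sqrt\kappa)$.

In each case the bound on the expected gap is an average over instances, so it holds for some fixed instance. This proves (6). ∎

## References

[1] Y. Liu, Z. Li, P. You, A. Cherukuri. Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060, 2026.

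[2] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

[3] Y. Deng, M. M. Kamani, M. Mahdavi. Distributionally robust federated averaging. *NeurIPS*, 2020.

[4] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[5] T. Soma, K. Gatmiry, S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. Preprint, 2022.

[6] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022. arXiv:2203.13225.

[7] D. Yu, Y. Cai, W. Jiang, L. Zhang. Efficient algorithms for empirical group distributionally robust optimization and beyond. *ICML*, 2024. arXiv:2403.03562.

[8] G. Lan, Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.

[9] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021. arXiv:2105.01778.

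[10] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024. arXiv:2311.10886.

[11] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[12] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[13] H. Bai, J. Sun, S. Yang, B. Xue, L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

[14] Y. Gharehmohammadlou, D. Boob. Variance-reduced first-order methods for finite-sum function constrained convex optimization. arXiv:2611.00317, 2026.

[15] N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

[16] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

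[17] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[18] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[19] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[20] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[21] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[22] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[23] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
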